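# Group k-Support and OWL Norms beyond Bounded Treewidth: Tight Semidefinite Lower Bounds and Compact Formulations

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent $k$-group support norm and the latent group smooth OWL norm promote solutions supported on a few overlapping groups. Lim and Wright modeled both by conic programs of size exponential in the treewidth of the group intersection graph, and left the case of grids open. We show that the two norms behave very differently there. For every collection of $m$ groups whose intersection graph is a square grid, and every $k\le m/4$, any linear, second-order cone or semidefinite formulation of the $k$-group support norm has size $2^{\Omega(\sqrt k)}$. The bound is unconditional, and its exponent is tight for $k=\Theta(m)$. More generally, we prove a converse to the treewidth bound for every pairwise overlapping collection in which each group has a variable of its own. In contrast, the OWL norm has a polynomial-size formulation whenever the intersection graph is bipartite, so it is computable in polynomial time on grids.

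## 1 Introduction

Sparsity-inducing norms are convenient largely because they can be passed to a convex solver together with any loss and any side constraints. Let $\mathcal G$ be a collection of $m$ possibly overlapping groups covering $[n]$, and let $C_{\mathcal G}(A)$ be the least number of groups that cover $A$. The latent group lasso [16] favors supports that are unions of groups. Combining it with the $k$-support norm [2] gives the *latent $k$-group support norm* LG($k$) [20, 23], with unit ball

$$B_k:=\operatorname{conv}\{x:\ \|x\|_p\le1,\ C_{\mathcal G}(\operatorname{supp}x)\le k\}.\tag{1}$$

The *latent group smooth OWL norm* LGS-OWL [20] replaces the hard budget by a concave price. Take weights $w_1\ge\dots\ge w_m\ge0$ with $w_1>0$, and put $h(j)=w_1+\dots+w_j$ and $1/p+1/q=1$. The unit ball is

$$B_h:=\operatorname{conv}\{x\ne0:\ \|x\|_p\le h(C_{\mathcal G}(\operatorname{supp}x))^{-1/q}\}.\tag{2}$$

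The *intersection graph* has a vertex for each group and an edge for each overlapping pair. Lim and Wright [20] gave formulations of both balls of size $2^{O(tw)}\operatorname{poly}(m,n)$, where $tw$ is the treewidth of this graph. Spatial data lead to grids, where $tw=\sqrt m$. They asked whether the norms are tractable on grids, and whether they can be approximated efficiently.

There is reason to hope for a compact formulation. A grid is bipartite, so without the budget $k$ the natural linear program for selecting groups is integral. It is also planar, which obstructs the known reductions for budgeted problems on bipartite graphs.

Our main result is that the single budget constraint nevertheless makes $B_k$ exponentially hard to model, even by semidefinite programming. The lower bound extends to graphs with a large grid minor. For pairwise overlapping collections with private variables and a planar intersection graph, *the balls $B_k$ all have polynomial-size formulations if and only if $tw=O(\log n)$*.

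Our second result is that LGS-OWL escapes this barrier, although its ball is a convex hull of scaled balls $B_k$. For grids and $p\in\{2,\infty\}$, the sizes are as follows, with polynomial factors omitted from the exponential upper bounds.

| Set to be modeled | Lower bound | Upper bound |
|---|---|---|
| $B_k$ with $k=\lfloor m/4\rfloor$ | $2^{\Omega(\sqrt m)}$ | $2^{O(\sqrt m)}$ [20] |
| $B_k$ within a factor $1+\varepsilon$, worst $k$, large $m$ | $2^{\Omega(\varepsilon^{-1/4})}$ | $2^{O(1/\varepsilon)}$ |
| $B_h$, any weights | | $O(m(m+n))$ |

**Related Work.** Projection onto $k$ groups is NP-hard [6], even for bipartite intersection graphs [18]. Bah et al. [4] prove NP-hardness when the group–variable *incidence* graph is a grid. There a variable lies in up to four groups, and the intersection graph is not a grid. El Halabi and Cevher [11] obtain tight relaxations from total unimodularity, which we use in Section 5.

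Lower bounds on formulations in terms of planarity or treewidth are known for stable set and cut polytopes [3] and for correlation polytopes [1]. These embed a problem that is already hard without a budget. Closer to our setting, Jia et al. [17] use Rothvoss's theorem [25] to show that one parity constraint makes matching in complete bipartite graphs hard for linear programs. We know of no earlier superpolynomial bound for $B_k$ on grids, even for linear programs.

Our proof follows the plan of Lee et al. [19], who turn a semidefinite factorization into an approximate sum of squares. Like Göös et al. [12], we use a matrix that counts violated parity constraints. The functional that refutes the sum of squares is due to Grigoriev [14] and Schoenebeck [26]. We also recall a 2026 announcement by OpenAI of an exponential semidefinite bound for matchings in complete graphs, based on Fourier smoothing of matrix factors. We have not been able to consult it and do not rely on it, but we claim no priority for the smoothing step (Lemma 3.1). The main new ingredient here is the planar construction of Section 3.2, which loses only a constant factor in the exponent.

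**Notation and Preliminaries.** We fix $p\in(1,\infty]$, and constants may depend on $p$. (For $p=1$, LG($k$) is the $\ell_1$ norm.) A collection is *pairwise overlapping* if each variable lies in at most two groups. This is automatic when the intersection graph is bipartite. A variable is *private* if it lies in only one group.

We identify edge sets with vectors over $\mathbb F_2$, so that $+$ denotes symmetric difference. The edges leaving a vertex set $S$ form $\delta(S)$. We write $\chi_I(z)=(-1)^{\sum_{i\in I}z_i}$, and $\|\cdot\|$ applied to a matrix is the Frobenius norm. Proofs are in the appendices.

## 2 Conic Formulations of the k-Group Support Norm

For a convex set $C$, let $\operatorname{sxc}(C)$ be the least $r$ such that $C$ is an affine image of an affine slice of the cone of $r\times r$ positive semidefinite (PSD) matrices. A formulation with $r$ linear inequalities, or with second-order cones of total dimension $r$, gives $\operatorname{sxc}(C)\le r$.

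The PSD rank of a nonnegative matrix is the least $r$ for which its entries can be written as $\operatorname{tr}(A_iB_j)$ with $r\times r$ PSD factors. It is at most the sum of the PSD ranks of the blocks in any partition of the columns. We use two standard facts.

* **Factorization [13].** If affine functions $\phi_i$ are nonnegative on $C$ and $x_j\in C$, then $(\phi_i(x_j))$ has PSD rank at most $\operatorname{sxc}(C)+1$.
* **Rescaling [8].** A matrix of PSD rank $r$ with entries in $[0,\Delta]$ has a size-$r$ factorization whose factors have operator norm at most $\sqrt{r\Delta}$, and hence Frobenius norm at most $r\sqrt\Delta$.

**Hardness Results.** In both statements, $c>0$ is a constant.

**Theorem 2.1.** *Let the intersection graph of $\mathcal G$ be the $s\times s$ grid, and let $1\le k\le s^2/4$. Every convex set $C$ with $B_k\subseteq C\subseteq(1+c/k^2)B_k$ satisfies*
$$\operatorname{sxc}(C)\ge c\,2^{c\sqrt k}.$$

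**Theorem 2.2.** *Let $\mathcal G$ be pairwise overlapping, with a private variable in each group. If its intersection graph has an $s\times s$ grid minor, then $\max_k\operatorname{sxc}(B_k)\ge c\,2^{cs}$.*

Every graph has a grid minor of side $\Omega(tw^{1/10})$ [9]. For planar graphs, and more generally graphs excluding a fixed minor, the side is $\Omega(tw)$ [10, 24]. Together with [20, Theorem 4.1], this gives, for $p\in\{2,\infty\}$ and every collection in Theorem 2.2,

$$c\,2^{\Omega(tw^{1/10})}\ \le\ \max_k\operatorname{sxc}(B_k)\ \le\ 2^{O(tw)}\operatorname{poly}(n).$$

The left exponent improves to $\Omega(tw)$ when a fixed minor is excluded.

## 3 A Hard Matrix from Planar Orientations

Let $\Gamma=(V,E)$ be a planar graph. Form $\Gamma^+$ by attaching a new leaf $v^\circ$ to each $v\in V$. We encode an orientation of $\Gamma$ by the set $o\in\mathbb F_2^E$ of edges on which it differs from a reference orientation. We extend it to $\Gamma^+$ by orienting the leaf edges so that every $v\in V$ has even in-degree.

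For $S\subseteq V$, let $\operatorname{In}_o(S)$ be the set of edges of $\Gamma^+$ with head in $S$. Its size is even. Our matrix has a row for each $o$, and a column for each pair $(S,M)$ with $M\subseteq E(\Gamma^+)$ of odd size:

$$D(o;S,M):=|M+\operatorname{In}_o(S)|\ \ge\ 1.\tag{3}$$

If every vertex of $S$ has even degree in $a\subseteq E$, then reversing $a$ changes no leaf edge at $S$. In that case

$$\operatorname{In}_{o+a}(S)=\operatorname{In}_o(S)+(a\cap\delta(S)).\tag{4}$$

### 3.1 Random Flips and Erasures

Consider a random process with $N$ steps. Step $i$ produces a *flip* $a_i\subseteq E$ and an *erased set* $Z_i\subseteq E$. Call the process *$\lambda$-hidden* if, for every $i$, every $\xi\subseteq E$ and every history of the earlier steps,

$$\Pr\big[\,|\xi\cap a_i|\text{ is odd and }\xi\cap Z_i=\emptyset\ \big|\ \text{history}\,\big]\le\lambda.$$

Let $\omega$ denote the full record of the process. Draw $o$ uniformly and independently of $\omega$. Then draw independent uniform subsets $y_i\subseteq Z_i$.

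**Lemma 3.1.** *Let $0<\theta<1$, and suppose that the process is $2\theta^4$-hidden. Let $A(o)$ and $B(o,\omega)$ be PSD matrices of the same size, with $\|A\|\le\alpha$ and $\|B\|\le\beta$ everywhere. There is a PSD matrix $Q$, indexed by subsets of $[N]$, such that $\|Q\|\le3^{N/2}\alpha\beta$ and, for all $z\in\mathbb F_2^N$,*
$$\mathbb E\operatorname{tr}\Big[A\Big(o+\sum_i(z_ia_i+y_i)\Big)B(o,\omega)\Big]=\sum_{I,J}\theta^{|I|+|J|}Q_{IJ}\,\chi_I(z)\chi_J(z).$$

### 3.2 A Planar Construction

For an absolute $\gamma>0$ and all large even $t$, there is a 3-regular graph $X$ on $t$ vertices with $|\delta(U)|\ge\gamma|U|$ whenever $|U|\le t/2$. Fix the constants
$$\theta=3456^{-9/\gamma},\qquad b=\lceil\theta^{-4}\rceil.$$

Take an $O(t)\times O(t)$ array of square *tiles*, separated by thin *strips*. An orthogonal drawing of $X$ [7] assigns distinct tiles to its vertices and a path of tiles $\pi_e$ to each edge $e$. Each strip is crossed at most once in total. Paths may cross each other inside a tile.

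Label the sides of each tile $1,2,3,4$ in cyclic order, with neighboring tiles being mirror images. Facing sides then have the same label, which we also give to the strip between them.

**The graph.** We draw the following in one tile and copy it to the others by reflection.

1. The *spine* is a path drawn across the corner between sides 4 and 1, with its left end near side 1. Its $b^4$ edges are named by the words in $[b]^4$, in lexicographic order from the left. For a word $\sigma$, let $\operatorname{Sp}(\sigma)$ be the subpath of edges whose names begin with $\sigma$.
2. Side $l$ carries a *port* for each word of length $l$. Along sides $1,2,3,4$, away from the cut-off corner, the ports appear by length and then lexicographically. *Chord $\sigma$* is the segment from port $\sigma$ to the left end of $\operatorname{Sp}(\sigma)$. We place the ports so that no three chords cross at one point.
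3. Wherever a chord $\sigma$ crosses a chord with a longer word, we split the latter locally into two strands that then rejoin. The strands cross $\sigma$ at two vertices, called a *0-gate* and a *1-gate of $\sigma$*.

In each strip, join every port on one side to every port on the other by a segment, called a *bridge*. Make all crossings of bridges into vertices. Finally, subdivide every edge outside the spines, so that no two gates are adjacent. This is the plane graph $\Gamma$. It has $O(t^2)$ edges.

Two chords cross only if their ports and their spine endpoints come in opposite orders. Consequently:

> $(*)$ Distinct chords with words of equal length are disjoint. If $\sigma$ is a prefix of $\sigma'$, then chords $\sigma$ and $\sigma'$ can meet only on the spine.

**The process.** There is one step for each pair $(e,l)\in E(X)\times[4]$, so $N=6t$. Steps are taken in order of increasing $l$. Each tile acquires an *address* in $[b]^4$, one digit at a time, and each chord acquires an *open gate type*. A digit that is not set below equals 1, and a type that is not set equals 0. The *route* of a chord is the path along it that uses the open gate at each crossing with a shorter word.

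Step $(e,l)$ draws $j\in[b]$ and bits $\beta_1,\dots,\beta_b$ uniformly and independently. It treats each strip of label $l$ crossed by $\pi_e$ as follows. Let $\sigma$ and $\tau$ be the first $l-1$ address digits of the two adjacent tiles.

* For $i\in[b]$, *lane $i$* is the path formed by $\operatorname{Sp}(\sigma i)$, the route of chord $\sigma i$, the bridge from port $\sigma i$ to port $\tau i$, the route of chord $\tau i$, and $\operatorname{Sp}(\tau i)$. These lanes are determined by earlier steps.
* Both tiles receive $j$ as digit $l$. Chords $\sigma i$ and $\tau i$ receive open type $\beta_i$.
* Lane $j$ is *chosen*, and its edges are put into the flip $a_{e,l}$.
* For each $i>j$, the edges of lane $i$ are put into $Z_{e,l}$, except those incident to an open gate of chord $\sigma i$ or chord $\tau i$.

The erased lanes hide the chosen one. Their open gates leave room for later lanes to pass through in the plane.

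**Lemma 3.2.** *The process is $(2/b)$-hidden.*

At the end, the *witness* of a tile is the spine edge named by its address. Let $S(\omega)$ contain the spine vertices from the left end up to the left endpoint of each witness, together with all vertices on the routes and bridges of chosen lanes.

**Lemma 3.3.** *No erased edge has an endpoint in $S(\omega)$. Each chosen lane has both ends outside $S(\omega)$, and meets $\delta(S(\omega))$ exactly in the witnesses of its two tiles.*

The flips therefore act on the witnesses as the edges of $X$ act on parity constraints at its vertices. Combining the three lemmas gives the bound we need.

**Theorem 3.4.** *For this graph $\Gamma$, the matrix with entries $D(o;S,M)-\frac12$ has PSD rank $\Omega(2^{t/2}/t)$.*

## 4 From Orientations to Groups

We now use the group budget to enforce that $|M|$ is odd. Subdivide each edge $e=uv$ of $\Gamma^+$ three times, and name the new nodes $(e,u)$, $e$, $(e,v)$. Call $e$ an *edge node* and the other two *flags*. Denote the result by $\widehat\Gamma$.

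Next, expand each node of $\widehat\Gamma$ into a bounded-size tree with one extra pendant edge, its *spur*. Replace each edge of $\widehat\Gamma$ by a path of length two. We do this so that the resulting graph $\Gamma^*$ is plane and has maximum degree three.

All these choices can be made periodically across the tiles. Tracing one period of the drawing on a sufficiently fine square mesh shows that an $O(t)\times O(t)$ grid contains a subdivision of $\Gamma^*$.

A vertex set is *stable* if it contains no two adjacent vertices. It *covers* the edges incident to it.

**Lemma 4.1.** *From any bipartite subdivision of $\Gamma^*$, one can obtain by shortening spurs a graph $F$ with the following properties. There are a vertex set $\Pi$, edge sets $J_o$ for the rows of $D$, and stable sets $U(S,M)$ for its columns, such that:*

1. *The sizes $|U(S,M)|$ take $O(t^2)$ values, which we call admissible.*
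2. *$U(S,M)$ avoids $\Pi$ and leaves exactly $D(o;S,M)$ edges of $J_o$ uncovered.*
3. *Every stable set of admissible size that avoids $\Pi$ leaves some edge of $J_o$ uncovered.*

We say that a pairwise overlapping collection *hosts* $F$ if the vertices of $F$ are groups and there is a set $Y$ of variables, with positive integer weights $\mu_i$, such that:

* **(H1)** Each vertex of $F$ has total weight 4, and every other group has smaller weight.
* **(H2)** Two vertices of $F$ share a variable of $Y$ if and only if they are adjacent in $F$.
* **(H3)** Each vertex of $F$ contains a variable of $Y$ that lies in no other vertex of $F$.

**Proposition 4.2.** *Let $\mathcal G$ host $F$, let $k_0$ be admissible, and let $k\ge k_0$. Suppose that the intersection graph has a matching of size $k-k_0$ among the groups of weight zero. Then there are affine functions $\phi_o$ with*
$$\phi_o\ge\tfrac34\text{ on }B_k,\qquad \phi_o(0)=O(|E(F)|+k^2),$$
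*and, for every column with $|U(S,M)|=k_0$, a point $x(S,M)\in B_k$ with $\phi_o(x(S,M))=D(o;S,M)$ for all $o$.*

Theorems 2.1 and 2.2 follow by finding a hosted copy of $F$, which we do in Appendix B.

## 5 Extended Formulations without Bounded Treewidth

A concave price is a minimum of affine prices, and an affine price needs no budget constraint. This is why the lower bound does not extend to LGS-OWL.

Let $P$ be the set of vectors $\eta=\sum_{j=1}^m\eta^j$ for which there are $\rho_j\ge0$ and $v^j\in\mathbb R^{\mathcal G}$ satisfying

$$0\le\eta^j_i\le\rho_j,\qquad 0\le v^j_G\le\rho_j,\qquad \eta^j_i\le\sum_{G\ni i}v^j_G,\tag{5}$$

$$\sum_{j=1}^m\Big[(h(j)-jw_j)\rho_j+w_j\sum_Gv^j_G\Big]\le1.\tag{6}$$

**Theorem 5.1.** *Suppose that the group–variable incidence matrix is totally unimodular, as it is whenever the intersection graph is bipartite. Then*
$$B_h=\Big\{x:\ \sum_i|x_i|^p/\eta_i^{p-1}\le1\text{ for some }\eta\in P\Big\},$$
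*where $0/0=0$, and the condition reads $|x|\le\eta$ for $p=\infty$. For $p\in\{2,\infty\}$ this is a second-order cone or linear formulation with $O(m(m+n))$ variables and constraints. For these $p$ and rational data, the norm, projection and proximal operator can be computed to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

For LG($k$), Baker's shifting technique [5] gives an approximation scheme. Theorem 2.1 shows that its size cannot be made polynomial in $1/\varepsilon$.

**Theorem 5.2.** *Let $p\in\{2,\infty\}$ and $0<\varepsilon<1$, and let the intersection graph be a square grid. Some convex $C$ with $B_k\subseteq C\subseteq(1+\varepsilon)B_k$ has a formulation of size $2^{O(1/\varepsilon)}\operatorname{poly}(m,n)$. For small $\varepsilon$ and $m\ge\varepsilon^{-1/2}$, there is a $k$ for which every such $C$ has $\operatorname{sxc}(C)\ge2^{\Omega(\varepsilon^{-1/4})}$.*

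## 6 Discussion and Extensions

On grids, the tree-decomposition formulation of LG($k$) is optimal for the worst $k$, up to the constant in the exponent, while LGS-OWL needs no tree decomposition at all. Our lower bounds concern formulations. They do not exclude other kinds of polynomial-time algorithm for LG($k$) on grids. Their constants are very small, and we have not tried to improve them.

Theorem 3.4 also applies to other planar problems with a cardinality constraint. The *bisection polyhedron* of a graph is
$$\operatorname{conv}\{\mathbf 1_{\delta(U)}:|U|=|V|/2\}+\mathbb R^E_{\ge0}.$$
Minimizing over it is the minimum bisection problem with nonnegative edge costs.

**Corollary 6.1.** *For infinitely many $n$, some planar graph on $n$ vertices has a bisection polyhedron with $\operatorname{sxc}\ge2^{\Omega(n^{1/4})}$.*

It would be interesting to obtain the exponent $\Omega(tw)$ for all graphs, and to characterize the collections on which LGS-OWL has a compact formulation.

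## A Orientation Matrix Proofs

**Proof of Lemma 3.1.** We use a form of the Powers–Størmer inequality [22]. For PSD matrices $K_+$ and $K_-$,

$$\big\|(K_+^{1/2}-K_-^{1/2})^2\big\|\le\|K_+-K_-\|.\tag{7}$$

To check it, let $H$ and $\Sigma$ be the difference and the sum of the two roots. Then $K_+-K_-=(H\Sigma+\Sigma H)/2$ and $\Sigma\succeq\pm H$. A unit eigenvector $u$ of $H$ with eigenvalue $d$ therefore satisfies
$$|u^\top(K_+-K_-)u|=|d|\,u^\top\Sigma u\ge d^2.$$
Squaring and summing over an orthonormal eigenbasis gives (7).

We construct PSD-valued functions $P_0=A,P_1,\dots,P_N$ of $o$, where $P_i$ depends only on the first $i$ steps. Let $K(o)$ be the average of $P_{i-1}(o+y)$ over $y\subseteq Z_i$. Put $K_+=K(o)$ and $K_-=K(o+a_i)$, and define

$$R_0=\frac{K_+^{1/2}+K_-^{1/2}}2,\qquad R_1=\frac{K_+^{1/2}-K_-^{1/2}}2,\qquad P_i(o)=\begin{pmatrix}R_0\\ \theta^{-1}R_1\end{pmatrix}\begin{pmatrix}R_0\\ \theta^{-1}R_1\end{pmatrix}^{\!\top}.$$

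For $W=(1,\theta(-1)^{z_i})^\top\otimes\mathrm{Id}$ we have
$$W^\top P_i(o)W=(R_0+(-1)^{z_i}R_1)^2=K(o+z_ia_i).$$
Such compressions are linear, so they commute with the averaging at later steps. Index the blocks of $P_N$ by subsets of $[N]$. By induction,

$$\sum_{I,J}\theta^{|I|+|J|}\chi_I(z)\chi_J(z)\,P_N(o)_{IJ}=\mathbb E_y\,A\Big(o+\sum_i(z_ia_i+y_i)\Big).\tag{8}$$

Next we bound the norms. We have $\|P_i(o)\|=\|R_0^2+\theta^{-2}R_1^2\|$ and $R_0^2+R_1^2=(K_++K_-)/2$. By (7), $\|R_1^2\|\le\|K_+-K_-\|/4$. Hence

$$\|P_i(o)\|^2\le2\Big\|\frac{K_++K_-}2\Big\|^2+\frac1{2\theta^4}\Big\|\frac{K_+-K_-}2\Big\|^2.$$

Fix the history before step $i$. This fixes the Fourier coefficients $\widehat P_{i-1}(\xi)$ with respect to $o$. The function $(K_+-K_-)/2$ retains exactly those coefficients with $\xi\cap Z_i=\emptyset$ and $|\xi\cap a_i|$ odd. Each is retained with probability at most $2\theta^4$. The function $(K_++K_-)/2$ also retains a subset of the coefficients. Parseval's identity gives
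$$\mathbb E\|P_i\|^2\le3\,\mathbb E\|P_{i-1}\|^2,$$
and so $\mathbb E\|P_N\|^2\le3^N\alpha^2$.

Set $Q_{IJ}=\mathbb E\operatorname{tr}[P_N(o)_{IJ}B(o,\omega)]$. For any real vector $u$, the matrix $\sum u_Iu_JP_N(o)_{IJ}$ is PSD, so $Q$ is PSD. By Cauchy–Schwarz, $\|Q\|^2\le\beta^2\,\mathbb E\|P_N\|^2$. The required identity follows from (8). ∎

**Proof of Lemma 3.2.** Fix a step, its history and $\xi$. Let $T$ be the set of $i\in[b]$ such that $\xi$ meets lane $i$ at some strip treated in this step. For each $i\in T$, fix one such edge.

This edge is incident to at most one gate. So when $i>j$, it is erased for at least one of the two values of $\beta_i$. The event to be bounded requires that $j\in T$, and that none of the fixed edges with $i>j$ is erased. The bits are independent, so its probability is at most
$$\frac1b\sum_{j\in T}2^{-|\{i\in T:\,i>j\}|}\le\frac2b.\qquad∎$$

**Proof of Lemma 3.3.** Write $S=S(\omega)$. The word of every chosen chord is a prefix of its tile's address. The chord therefore ends at or to the left of the witness's left endpoint, and no spine vertex further right lies in $S$. Each spine part of a chosen lane starts in $S$, passes through the witness, and then stays outside $S$. The rest of the lane lies in $S$. This proves the second claim.

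For the first claim, consider lane $i>j$ at a step of label $l$, in a tile with address prefix $\sigma$. All vertices of $\operatorname{Sp}(\sigma i)$ are at or to the right of the witness's right endpoint, so they are outside $S$. Facing ports have the same order, so the bridge of lane $i$ is disjoint from the one chosen bridge in its strip.

By $(*)$, chord $\sigma i$ meets no chosen chord of word length at most $l$ away from the spine. A chosen route with a longer word meets it only at open gates of $\sigma i$. The edges at those gates were not erased. ∎

**Proof of Theorem 3.4.** Let $r$ be the PSD rank. By rescaling, there is a factorization of $D-\frac12$ with factors of norm at most $r\sqrt\Delta$, where $\Delta=|E(\Gamma^+)|=O(t^2)$. Let $A(o)$ be the row factors.

Fix a vertex $v_0$ of $X$. Let $B(o,\omega)$ be the factor of the column
$$S=S(\omega),\qquad M=\operatorname{In}_o(S)+\{\text{the witness of the tile of }v_0\}.$$
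This is a valid column because $|M|$ is odd.

For $\zeta\in\mathbb F_2^{E(X)}$, substitute $z_{e,l}=\zeta_e$ for all $l$. By Lemma 3.3 and (4), the sets $y_i$ do not affect $\operatorname{In}(S)$. The four flips belonging to $e$ toggle the witness of each interior tile of $\pi_e$ twice, and that of each end tile once. The entry of $D$ in row $o+\sum_i(z_ia_i+y_i)$ and this column is therefore always
$$f(\zeta)=\sum_{v\in V(X)}\frac{1-\operatorname{sg}(\{v\})\,\chi_{\delta(v)}(\zeta)}2,$$
where $\operatorname{sg}(U)=-1$ if $v_0\in U$, and $\operatorname{sg}(U)=1$ otherwise.

Since $2/b\le2\theta^4$, Lemmas 3.1 and 3.2 give

$$f-\tfrac12=\sum_{I,J\subseteq[N]}\theta^{|I|+|J|}Q_{IJ}\,\chi_{I'}\chi_{J'},\qquad Q\succeq0,\quad\|Q\|\le3^{N/2}r^2\Delta.\tag{9}$$

Here $I'\subseteq E(X)$ consists of the edges that occur an odd number of times in $I$. In particular $|I'|\le|I|$.

Define a linear functional $L$ by $L(\chi_{\delta(U)})=\operatorname{sg}(U)$ for $|U|<t/2$, and $L=0$ on all other characters. It is well defined because $X$ is connected. We have $L(1)=1$ and $L(f)=0$.

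Let $d=\gamma t/9$. We claim that the matrix $(L(\chi_T\chi_{T'}))$, indexed by edge sets of size at most $d$, is PSD. Call two such sets equivalent if their sum is a cut. Entries between inequivalent sets vanish.

Within a class, fix $T_0$ and write $T+T_0=\delta(U_T)$, with $U_T$ the smaller side. Expansion gives $|U_T|\le2d/\gamma<t/4$. Thus $|U_T+U_{T'}|<t/2$, and
$$L(\chi_T\chi_{T'})=\operatorname{sg}(U_T)\operatorname{sg}(U_{T'}).$$
Each class contributes a PSD block of rank one, which proves the claim.

Apply $L$ to (9). The terms with $|I|,|J|\le d$ sum to an inner product of two PSD matrices, which is nonnegative. The other terms have total absolute value at most $\theta^d\sum|Q_{IJ}|\le\theta^d2^N\|Q\|$. Since $N=6t$ and $(2\sqrt3)^6=1728$,
$$\tfrac12\le\theta^d(2\sqrt3)^Nr^2\Delta=2^{-t}r^2\Delta.\qquad∎$$

## B Hardness Results

**Proof of Lemma 4.1.** Color the subdivision properly in black and white. Each edge of $\widehat\Gamma$ joins a flag to a node that is not a flag, and is represented by a path with at least two edges. On this path choose an edge whose white end is on the flag's side. Call it a *link*.

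Removing the links leaves a tree $T_\nu$ for each node $\nu$ of $\widehat\Gamma$. Shorten each spur to length zero or one, so that $T_\nu$ has an odd number of vertices exactly when $\nu$ is an edge node. The trees and links form $F$.

Let $\Pi$ consist of the black link ends in the trees $T_{v^\circ}$. Let $J_o$ consist of all tree edges together with, for each $e\in E(\Gamma^+)$, the two links at the flag $(e,\operatorname{head}_o(e))$.

Given states $\epsilon_\nu\in\{0,1\}$, select the black vertices of $T_\nu$ if $\epsilon_\nu=1$, and its white vertices otherwise. Consider the link between a node $\nu$ and an adjacent flag $\nu'$. Both its ends are selected exactly when $\epsilon_\nu>\epsilon_{\nu'}$, and neither end is selected exactly when $\epsilon_\nu<\epsilon_{\nu'}$. The selected set has size

$$n_0+\sum_\nu\epsilon_\nu d_\nu\ \equiv\ n_0+\sum_{e\in E(\Gamma^+)}\epsilon_e\pmod2,\tag{10}$$

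where $n_0$ counts the white vertices of $F$, and $d_\nu$ is the number of black vertices minus the number of white vertices in $T_\nu$. Each $T_\nu$ can be partitioned into boundedly many paths, so $d_\nu=O(1)$.

Define $U(S,M)$ by the states
$$\epsilon_v=\mathbf 1[v\in S],\qquad\epsilon_e=\mathbf 1[e\in M],\qquad\epsilon_{(e,v)}=\max(\epsilon_e,\epsilon_v).$$
This set is stable, avoids $\Pi$, and covers all tree edges. It leaves exactly $|\epsilon_e-\epsilon_v|$ links uncovered at the flag $(e,v)$. This proves part 2. Equation (10) proves part 1, and shows that every admissible size is congruent to $n_0+1$ modulo 2.

For part 3, suppose that a stable set avoids $\Pi$ and covers $J_o$. It contains exactly one end of each tree edge, so it arises from states, with every $\epsilon_{v^\circ}=0$. The links in $J_o$ force $\epsilon_e=\epsilon_{\operatorname{head}_o(e)}$. All in-degrees in $V$ are even, so $\sum_e\epsilon_e$ is even. By (10), the size of the set is not admissible. ∎

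**Proof of Proposition 4.2.** For each edge of the matching, add to $Y$ a variable shared by its two groups, with weight 4. Call these *padding variables*.

Represent each edge of $F$ by one shared variable from (H2), and each vertex of $\Pi$ by one variable from (H3). For $u\in\mathbb R^Y$, put
$$\ell_o(u)=\sum_{i\in J_o\cup\text{padding}}(1-u_i)+\sum_{i\in\Pi}u_i,\qquad g(u)=4k-\sum_{i\in Y}\mu_iu_i.$$

Let $T\subseteq Y$ be the set covered by some choice of at most $k$ groups. Then $\mu(T)\le4k$ and $\ell_o(\mathbf 1_T)\ge0$.

If $\mu(T)=4k$, there are exactly $k$ chosen groups, each of weight 4, and they are pairwise disjoint on $Y$. Either a padding variable is uncovered, or exactly $k_0$ of the groups are vertices of $F$ and form a stable set. In both cases $\ell_o(\mathbf 1_T)\ge1$, using part 3 of Lemma 4.1 in the second case. Since the weights are integers, we always have

$$\ell_o(\mathbf 1_T)\ge1-(4k-\mu(T)).$$

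Now let $x$ be an atom of (1) supported on these groups. Put $u_i=(4k/\mu_i)^{1/p}x_i$ for $i\in Y$. The coefficients of $\ell_o$ lie in $\{0,\pm1\}$, so

$$\ell_o(u)\ge1-(4k-\mu(T))-\sum_{i\in T}|u_i-1|.\tag{11}$$

If $p=\infty$, then $u_i\le1$, and (11) gives $\ell_o(u)+g(u)\ge1$. In this case set $\Lambda=1$.

If $p<\infty$, let $\psi(a)=|a|^p/p+1/q-a\ge0$. From $\sum\mu_i|u_i|^p\le4k$ we obtain
$$g(u)\ge\sum_{i\in T}\mu_i\psi(u_i)+\frac{4k-\mu(T)}q.$$
The function $\psi$ is convex, with $\psi(1)=\psi'(1)=0$ and $\psi''(1)>0$. Thus $\psi(a)\ge c_p\min\{|a-1|^2,|a-1|\}$ for some $c_p>0$, and so
$$|a-1|\le\frac1{16k}+\frac{16k}{c_p}\psi(a).$$
Since $|T|\le4k$, inequality (11) gives $\ell_o(u)+\Lambda g(u)\ge\frac34$ for $\Lambda=q+16k/c_p$.

In either case, let $\phi_o(x)=\ell_o(u)+\Lambda g(u)$. It is affine and at least $\frac34$ on all atoms, hence on $B_k$. Also $\phi_o(0)\le|E(F)|+k+4k\Lambda$.

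Finally, choose the groups of $U(S,M)$ and one group from each matching edge. They cover a set $T\subseteq Y$ of weight $4k$. Let $x(S,M)$ vanish outside $Y$ and correspond to $u=\mathbf 1_T$. This is an atom with $g(u)=0$, and $\ell_o(u)=D(o;S,M)$ by part 2 of Lemma 4.1. ∎

**Proof of Theorem 2.1.** We may assume that $k$ is large. Take a subdivision of $\Gamma^*$ in an $O(t)\times O(t)$ grid and dilate it by a factor of three. Choose an even $t=\Theta(\sqrt k)$ small enough that the result fits in the interior of a corner square of side at most $\sqrt k\le s/2$. Apply Lemma 4.1 to obtain $F$.

Because of the dilation, $F$ is an induced subgraph of the grid, and every other vertex has at most two neighbors in it. Give weight 1 to one shared variable for each grid edge that meets $F$. Every vertex of $F$ has degree four in the grid and at most three in $F$, so (H1)–(H3) hold.

Every admissible $k_0$ is at most $k$. The rows outside the corner square have weight zero and contain a matching of size $\lfloor s^2/4\rfloor\ge k$. Thus Proposition 4.2 applies to every admissible $k_0$ with the same budget $k$, and $\phi_o(0)=O(k^2)$.

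For $x\in B_k$ and $\varepsilon=c/k^2$ with $c$ small,
$$\phi_o((1+\varepsilon)x)=(1+\varepsilon)\phi_o(x)-\varepsilon\phi_o(0)\ge\tfrac12.$$
So $\phi_o-\frac12$ is nonnegative on $C$, and $C$ contains the points $x(S,M)$. Partition the columns of $D-\frac12$ according to $k_0$. By the factorization fact, each of the $O(t^2)$ blocks has PSD rank at most $\operatorname{sxc}(C)+1$. Theorem 3.4 gives $\operatorname{sxc}(C)+1=\Omega(2^{t/2}/t^3)$. ∎

**Proof of Theorem 2.2.** We may assume that $s$ is large. We first find a bipartite subgraph with a large grid minor.

The intersection graph contains a subdivision $W$ of a wall (a hexagonal grid) with $\Theta(s)$ rows and columns. Let $W'$ be the spanning bipartite subgraph given by a maximum cut of $W$. For every vertex set $U$,
$$|\delta_{W'}(U)|\ge\tfrac12|\delta_W(U)|,$$
since otherwise switching the sides of the vertices in $U$ would enlarge the cut.

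Suppose that $W'$ has treewidth $\tau\le s$. Deleting some $\tau+1$ or fewer vertices leaves components that each contain at most half of the degree-three vertices of $W$. Some union $U$ of these components contains between a quarter and three quarters of them, and $|\delta_{W'}(U)|\le3(\tau+1)$.

Such a balanced cut of $W$ has $\Omega(s)$ edges. Indeed, either every vertical path of the wall is cut, or all uncut horizontal paths lie on the same side. Hence $W'$ has treewidth $\Omega(s)$. Being planar, it has a grid minor of side $\Omega(s)$ [24].

A minor of maximum degree three is also a topological minor. So $W'$ contains a subdivision of $\Gamma^*$ for some even $t=\Omega(s)$. Let $F$ be given by Lemma 4.1. Give weight 1 to one shared variable per edge of $F$, and weight $4-\deg_F(v)$ to one private variable of each $v\in V(F)$. Then $\mathcal G$ hosts $F$.

Apply Proposition 4.2 with $k=k_0$ for each admissible $k_0$. Factorization and Theorem 3.4 give $\max_k\operatorname{sxc}(B_k)+1=\Omega(2^{t/2}/t^3)$. ∎

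**Proof of Corollary 6.1.** Let $\kappa_{\max}=2|V|+|E(\Gamma^+)|$. Subdivide each edge $e$ of $\Gamma^+$ by a vertex, also called $e$. Attach one new leaf to each $v\in V$, and $\kappa_{\max}$ new leaves to each $v^\circ$. The result has $n_1=O(t^4)$ vertices. For an odd $\kappa\le\kappa_{\max}$, add a disjoint star on $n_1-2\kappa$ vertices. Call the star edges and the new leaf edges *rigid*.

For each $o$, every bisection cuts a rigid edge or an edge between some $e$ and $\operatorname{head}_o(e)$. Suppose not. The side containing the star has exactly $\kappa$ other vertices, so it contains no $v^\circ$. Then $\kappa=\sum_{v\in S}(2+\operatorname{indeg}_o(v))$ for some $S\subseteq V$. This sum is even, a contradiction.

For a column with $2|S|+|M|=\kappa$, consider the side consisting of the star, $M$, and $S$ with its new leaves. It is a bisection that cuts exactly $D(o;S,M)$ of the listed edges. Partition the columns by $\kappa$, and apply factorization and Theorem 3.4. For some $\kappa$, the bisection polyhedron has $\operatorname{sxc}\ge2^{\Omega(t)}$. ∎

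## C Extended Formulations

**Proof of Theorem 5.1.** If the intersection graph is bipartite, each variable lies in at most one group from each side. The incidence matrix is then totally unimodular.

Let $P'$ be the convex hull of $0$ and the vectors $\mathbf 1_A/h(C_{\mathcal G}(A))$ for $A\ne\emptyset$. We show that $P=P'$.

Suppose that $C_{\mathcal G}(A)=j$, with minimum cover $\mathcal S$. Set $\rho_j=1/h(j)$ and $(\eta^j,v^j)=\rho_j(\mathbf 1_A,\mathbf 1_{\mathcal S})$, and set all other variables to zero. This satisfies (5) and (6), so $P'\subseteq P$.

Conversely, total unimodularity implies that (5) with $\rho_j=1$ defines an integral polytope. Each feasible $(\eta^j,v^j)$ is thus a nonnegative combination, with coefficients summing to $\rho_j$, of pairs $(\mathbf 1_A,\mathbf 1_{\mathcal S})$ in which $\mathcal S$ covers $A$. By concavity and monotonicity of $h$,
$$h(j)-jw_j+w_j|\mathcal S|\ \ge\ h(|\mathcal S|)\ \ge\ h(C_{\mathcal G}(A)).$$
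Constraint (6) therefore gives $\eta=\sum_A\lambda_A\mathbf 1_A$ with $\lambda\ge0$ and $\sum_A\lambda_Ah(C_{\mathcal G}(A))\le1$. Hence $P\subseteq P'$.

The passage from $P$ to the ball is the variational formula of Obozinski and Bach [21]. The set in the theorem is compact and convex. By Hölder's inequality, its support function at $y$ is
$$\max_{\eta\in P}\Big(\sum_i\eta_i|y_i|^q\Big)^{1/q}=\max_{A\ne\emptyset}\frac{\|y_A\|_q}{h(C_{\mathcal G}(A))^{1/q}},$$
which is the support function of $B_h$.

Linear optimization over $B_h$ thus reduces to a polynomial-size linear program. The ball contains the vectors $\pm w_1^{-1/q}e_i$ and lies in the cube of radius $w_1^{-1/q}$. The equivalence of weak optimization and separation, together with the ellipsoid method [15], gives the algorithmic claims. ∎

**Proof of Theorem 5.2.** Let $d=\lceil1/\varepsilon\rceil+1$. For each residue $j$ modulo $d$, delete the variables shared between rows $i$ and $i+1$ for all $i\equiv j$. The remaining intersection graph has treewidth at most $d$. By [20, Theorem 4.1], its ball $B^{(j)}\subseteq B_k$ has a formulation of size $2^{O(d)}\operatorname{poly}(m,n)$. So does
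$$C'=\operatorname{conv}\bigcup_jB^{(j)}=\Big\{\sum_jx^j:\ x^j\in\lambda_jB^{(j)},\ \lambda\ge0,\ \sum_j\lambda_j\le1\Big\}.$$

For $x\in B_k$, setting the deleted coordinates to zero gives a point of $B^{(j)}$. Each variable is deleted for at most one $j$. The average of these $d$ points therefore retains at least a fraction $1-1/d$ of every coordinate. Since $C'$ is convex and invariant under sign changes, it contains $(1-1/d)x$. The set $C=\frac d{d-1}C'$ has the required properties.

For the lower bound, apply Theorem 2.1 with $k=\lfloor\sqrt{c/\varepsilon}\rfloor$. We may assume that $c\le1/16$, so that $k\le m/4$. ∎
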